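# Learning from Imperfect Human Feedback on Arbitrary Catalogs: Concave Dueling without a Convex Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for dueling bandits with concave utility assume a convex action set, but a recommender can only show the items in its catalog. We determine the cost of removing this assumption. For every compact catalog in $\mathbb R^d$, every Lipschitz concave utility and an unknown link function, we achieve regret $\tilde O(T^{(d+1)/(d+3)}+T^\rho)$ against a $\rho$-imperfect user, without knowing $\rho$. This is optimal for unit-norm embeddings.

Under arbitrary corruption of unknown size $C$, a learner that accepts regret $R\ge T^{(d+1)/(d+3)}$ without corruption can guarantee $\tilde O(R+T(C/R)^{2/(d-1)})$. This entire tradeoff is optimal. For smooth catalogs the exact exponent is $(k+2)/(k+4)$, where $k$ is the dimension of a closed manifold or the number of concave directions of a solid's boundary.

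The hard catalogs are unstable. After Gaussian perturbation of size $s$, every finite catalog admits regret $\tilde O(s^{-(d-1)/4}\sqrt T+T^\rho)$ with high probability. This bound depends only polylogarithmically on the number of items, and its power of $s$ is optimal.

## 1. Introduction

Cheng, Yao, Liu and Xu (2024) model Learning from Imperfect Human Feedback (LIHF) as a dueling bandit with a concave utility and corrupted utility differences. For Dueling Bandit Gradient Descent (DBGD) of Yue and Joachims (2009), they give the efficiency-robustness tradeoff $O(T^{1-\alpha}+T^\alpha C)$, where $\alpha\le1/4$.

Their motivating applications are token embeddings and content recommendation. Their theorems require a convex action set, which neither application provides: the average of two songs is usually not a song. Indeed, their Section 6.2 runs DBGD on a catalog of 170,000 songs and notes that this set is discrete and nonconvex.

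This raises the question of what concavity is worth on such a set. The standard reductions do not answer it.

- Rounding a continuous action to the nearest item introduces an error in every round, so the guarantee becomes linear in $T$.
- Treating $n$ items as unrelated arms gives $\sqrt{nT}$.
- Using only the Lipschitz property gives $T^{(d+1)/(d+2)}$.

**Our Contributions.** We give one algorithm for all catalogs, together with matching lower bounds. The table lists the minimax regret without corruption, for fixed $d$ and up to logarithms.

| Catalog | Lipschitz or finite-arm bound | Minimax regret |
|---|---|---|
| Worst compact subset of $\mathbb R^d$ | $T^{(d+1)/(d+2)}$ | $T^{(d+1)/(d+3)}$ |
| Any closed $k$-dimensional manifold | $T^{(k+1)/(k+2)}$ | $T^{(k+2)/(k+4)}$ |
| Any solid of index $k$ (Definition 2) | $T^{(d+1)/(d+2)}$ | $T^{(k+2)/(k+4)}$ |
| Worst finite set, perturbed at scale $s$ | $\min\{T^{(d+1)/(d+2)},\sqrt{nT}\}$ | $\min\{T^{(d+1)/(d+3)},s^{-(d-1)/4}\sqrt T\}$ |

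In each case, a $\rho$-imperfect user with unknown $\rho$ adds $\tilde O(T^\rho)$. For the first three rows we also determine the full efficiency-robustness tradeoff.

For example, the minimax regret on a solid torus in $\mathbb R^3$ is $\tilde\Theta(T^{3/5})$. On a sphere in dimension $d\ge6$, no algorithm can reproduce the $T^{3/4}$ guarantee of DBGD. In contrast, catalogs drawn from any log-concave density admit $\tilde O(\sqrt T)$ regret.

The main new tool is *shadow search*. It moves each candidate slightly toward a known good region and tests any item close to the resulting shadow. Closeness is measured in the geometry of that region, which allows one test to cover many candidates.

## 2. Related Work

**Convex Action Sets:** For convex bandits with value feedback, $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret is known (Agarwal et al., 2013; Lattimore and György, 2021; Fokkema et al., 2024). Gradient methods for duels appear in Yue and Joachims (2009), Kumagai (2017), Cheng et al. (2024) and Lu et al. (2026). All of these methods query freely chosen points of a convex set. From the cutting-plane methods among them, we borrow the idea of inferring the value of an outer point from inner ones. Basu and Oertel (2017) optimize convex functions over nonconvex sets, but with exact first-order information.

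**Unstructured and Nonparametric Action Sets:** Saha and Gaillard (2022) study corrupted duels among finitely many arms. Lipschitz bandits allow general action sets (Kleinberg et al., 2008), and have dueling (Sharma et al., 2026) and corruption-robust (Kang et al., 2023) versions. These give the closest prior guarantees that we know for arbitrary catalogs.

The exponent $(k+2)/(k+4)$ also governs twice-smooth rewards on a $k$-dimensional cube (Liu et al., 2021). Thus concavity on an arbitrary subset of $\mathbb R^d$ is worth two derivatives and one dimension. Our lower bounds combine the usual bump construction with an imitation attack, as in Bogunovic et al. (2021) and Cheng et al. (2024).

**Convex Coverings and Smoothed Analysis:** The exponent $(d-1)/2$ for approximating convex bodies goes back to Dudley (1974). The covering bound in Lemma 2 is known, with a better constant and non-ellipsoidal cells (Arya et al., 2024). We include a short proof of the version we need. Our perturbation model is that of Spielman and Teng (2004). The dichotomy in Definition 4 resembles the witness-collector method for random convex hulls (Devillers et al., 2016).

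## 3. The Problem of LIHF on a Catalog

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\operatorname{conv}$ and $\operatorname{aff}$ for convex and affine hulls. The set of points within distance $r$ of $\mathcal A$ is $\mathcal A_r$. We assume $d\ge2$ and $T\ge3$.

Unless stated otherwise, asymptotic constants may depend on $d$ and on the constants $\kappa,C_0$ below. In statements about a fixed smooth catalog, they may also depend on that catalog. Tildes hide polylogarithmic factors.

**Basics and Assumptions.** In round $t$ the learner shows $a_t,a_t'\in\mathcal A$. The user chooses $a_t$ with probability
$$\sigma\big(\mu(a_t)-\mu(a_t')+c_t\big).$$
We assume the following.

1. The catalog $\mathcal A\subset\mathbb R^d$ is known, nonempty and compact, with diameter at most one.
2. The unknown utility $\mu:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz. Every such function on $\operatorname{conv}\mathcal A$ extends to $\mathbb R^d$.
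3. The unknown link $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $\kappa$-Lipschitz, with $\sigma(0)=1/2$. Also, $\sigma(x)-\sigma(y)\ge(x-y)/\kappa$ for $-1\le y\le x\le1$. The constant $\kappa\ge1$ is known.

The logistic link qualifies with $\kappa=6$.

**Imperfect Feedback.** The corruption $c_t$ may depend on the utility, the history and the current pair.

**Definition 1.** *Corruption has* level $(\varepsilon,C)$ *if $\sum_t(|c_t|-\varepsilon)_+\le C$ almost surely. Level $(0,C)$ is* arbitrary corruption with budget $C$. *Following Cheng et al. (2024), a user is* $\rho$-imperfect, *for $\rho\in[0,1]$, if $|c_t|\le C_0t^{\rho-1}$ for all $t$.*

The learner knows none of $\varepsilon,C,\rho,C_0$. We call an instance *clean* if all $c_t$ vanish.

**Learning Goal.** Let $a^*$ maximize $\mu$ on $\mathcal A$, and put $f=\mu(a^*)-\mu$. We minimize
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f(a_t)+f(a_t')\big).$$
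By Assumption 3, this is within a factor $\kappa$ of the dueling regret of Cheng et al. The function $f$ is convex and takes values in $[0,1]$ on $\mathcal A$. It may be negative between items.

## 4. The Intrinsic Limit of Learning on a Catalog

We begin with the smooth catalogs whose regret we determine exactly. Principal curvatures are signed so that those of a ball are positive.

**Definition 2 (Index).** *A catalog has* index $k\ge1$ *in either of the following cases.*

- *It is a compact $k$-dimensional $C^2$ submanifold without boundary.*
- *It is a compact domain with $C^2$ boundary, every boundary point has at least $d-1-k$ positive principal curvatures, and some boundary point has $k$ negative ones.*

A sphere and a spherical shell have index $d-1$. A solid torus in $\mathbb R^3$ has index one.

**Theorem 1 (Lower Bounds).** *Let $\mathcal A$ have index $k$, and let the link be logistic. The following hold for every learner.*

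1. *Some clean instance has $\mathrm{Reg}_T=\Omega(T^{(k+2)/(k+4)})$.*
2. *If the learner has regret at most $R$ on all clean instances, then for every $C>0$ some instance with budget $C$ has*
$$R+\mathrm{Reg}_T=\Omega\big(T\min\{1,(C/R)^{2/k}\}\big).$$
3. *Some instance with a $\rho$-imperfect user has $\mathrm{Reg}_T=\Omega(T^\rho)$, even if $\rho$ is known.*

On a convex set, raising a concave utility at one point forces it up at many others. On a nonconvex set, almost all of those other points may be missing. The next definition captures this effect.

**Definition 3 (Needles).** *The catalog has $n$* needles of height $\Delta$ *if there are disjoint measurable sets $U_1,\dots,U_n\subset\mathcal A$ and admissible utilities $\mu_h$, for $h\in[0,\Delta]^n$, with two properties.*

- *On $\mathcal A\setminus\bigcup_iU_i$, we have $\mu_h=\mu_0\le0$.*
- *On $U_i$, the function $\mu_h$ depends only on $h_i$, has maximum $h_i$, and satisfies $0\le\mu_h-\mu_0\le h_i$.*

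**Lemma 1.** *A catalog of index $k$ has $\Omega(\Delta^{-k/2})$ needles of height $\Delta$, for every sufficiently small $\Delta$.*

A learner must test the needles separately, while an adversary only needs to hide one. Appendix A proves Lemma 1 and deduces Theorem 1.

## 5. The Efficiency-Robustness Tradeoff on Arbitrary Catalogs

An arbitrary catalog can have holes of every shape and scale. We show that it is nevertheless no harder than a sphere.

Fix
$$\delta=\frac1{96\kappa^2},\qquad \Delta_j=2(3/4)^j.$$
Given a center $o$ and a number $\tau$, the *shadow* of a point $z$ is $(1-\tau)z+\tau o$.

**Definition 4 (Catalog Complexity).** *A* piece at resolution $r\ge0$ *is a triple $(S,\tau,D)$, where $S\subset\mathcal A_r$ is nonempty and compact, $\tau\in(0,\delta]$, and $D\ge0$ is an integer. For every center $o\in\operatorname{conv}S$ and every ellipsoid $E$ of full dimension in $\operatorname{aff}S$, at least one of the following must hold.*

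- *$E$ contains a point of $\mathcal A_r\cap\operatorname{conv}S$, called a* witness.
- *$E$ contains the shadows of at most $D$ points of $S$.*

*The* cost *of the piece is $(1+D)\Gamma(S,\tau)$, where*
$$\Gamma(S,\tau)=\Big\lceil(c_*\sqrt q/\delta)^q\,\tau^{-(q-1)/2}\Big\rceil,\qquad q=\max\{2,\dim\operatorname{aff}S\},$$
*and $c_*$ is the absolute constant of Lemma 2. Let $N(r)$ be the least total cost of finitely many pieces at resolution $r$ such that every item is within distance $r$ of one of their sets.*

The function $N$ is nonincreasing and depends only on $\mathcal A$ and $\kappa$.

**Theorem 2 (Regret on Any Catalog).** *Run Algorithm 2 with parameter $R\ge1$ under corruption of level $(\varepsilon,C)$. For every $r\in(0,1]$ such that*
$$N(r)\,(1/r+C)\le R,$$
*we have*
$$\mathrm{Reg}_T\le O(\kappa^4)\,\big(R\log^5T+rT+\varepsilon T\log T\big).$$
*The implied constant is absolute.*

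**Proposition 1.** *For $r\in(0,1]$, the following hold.*

1. *Every catalog has $N(r)=O(r^{-(d-1)/2})$, uniformly over catalogs.*
2. *A catalog of index $k$ has $N(r)=O(r^{-k/2})$.*
3. *A convex catalog has $N(r)=O(1)$.*

*For a manifold, the constant in part 2 depends only on $k$, $\kappa$, the number of charts and a bound on their second derivatives. It does not depend on $d$.*

**Corollary 1 (Optimal Tradeoff).** *Let $\mathcal A$ have index $k$, or let $\mathcal A$ be arbitrary and set $k=d-1$. For every $R\ge T^{(k+2)/(k+4)}$, one learner satisfies, simultaneously for all $(\varepsilon,C)$,*
$$\mathrm{Reg}_T=\tilde O\big(R+T(C/R)^{2/k}+\varepsilon T\big).$$
*Moreover, one learner has regret $\tilde O(T^{(k+2)/(k+4)}+T^\rho)$ against $\rho$-imperfect users, simultaneously for all $\rho$.*

**Proof.** Write $N(r)\le\lambda r^{-k/2}$ with $\lambda\ge1$, and run Algorithm 2 with parameter $2\lambda R$. If $C>R$, the bound is trivial. Otherwise Theorem 2 applies with
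$$r=\max\{R^{-2/(k+2)},(C/R)^{2/k}\}.$$
The first claim follows because $TR^{-2/(k+2)}\le R$.

For the second claim, restart at each round $2^i$, with horizon $2^i$ and $R=2^{i(k+2)/(k+4)}$. Corruption in this epoch has level $(C_02^{i(\rho-1)},0)$. Sum over the epochs. ∎

Theorem 1 matches these bounds. For $d=3$ and $R=T^{1-\alpha}$, the tradeoff becomes $\tilde O(T^{1-\alpha}+T^\alpha C)$. This is the form that Cheng et al. give for DBGD, and here it holds on every catalog for all $\alpha\le1/3$.

### 5.1 Shadow Search

The search uses the following covering, proved in Appendix B.1.

**Lemma 2 (Cells).** *There is an absolute constant $c_*$ with the following property. Let $K$ be a compact convex set, and let $o$ be the midpoint of its centroid and some point of $K$. For $\tau\in(0,\delta]$, the set $o+(1-\tau)(K-o)$ can be covered by at most $\Gamma(K,\tau)$ ellipsoids of full dimension in $\operatorname{aff}K$, called* cells, *such that*
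$$x'\in(1-\delta)x+\delta K\quad\text{whenever $x,x'$ lie in the same cell.}\tag{1}$$

Feedback enters through a subroutine $\mathrm{Shortlist}(Y,j)$, which returns a subset of a finite set $Y\subset\mathcal A$. Call an item *$j$-good* if its gap $f$ is at most $4\delta\Delta_j$.

A call is *correct* if, provided that $Y$ contains a $j$-good item, it returns every $j$-good item of $Y$ and no item with $f>\Delta_j/4$.

> **Algorithm 1: Shadow Search to level $m$**
>
> Take pieces attaining $N(r)$, where $r=\delta\Delta_m$. Activate every piece, with $P=\operatorname{conv}S$ and $o$ the centroid of $P$. Set $Z=\emptyset$.
>
> For $j=0,\dots,m$:
>
> 1. For each active piece, put $K=o+(1+8\tau)(P-o)$ and form the cells of Lemma 2. Choose one witness from each cell that has one. For every other cell, add to $Z$ all points of $S$ whose shadows lie in it.
> 2. Assign a nearest item to each chosen witness and each point of $Z$. Let $Y$ be the set of these items, and call $\mathrm{Shortlist}(Y,j)$.
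> 3. For each active piece, let $H$ be the convex hull of its witnesses whose items were shortlisted. If $H$ is empty, deactivate the piece. Otherwise pick $y_0\in H$ and replace $(P,o)$ by
> $$P'=\tfrac12H+\tfrac12\operatorname{conv}(H\cup P),\qquad o'=\tfrac12\operatorname{centroid}(P')+\tfrac14y_0+\tfrac14o.$$
>
> Return any item of the last shortlist, or an arbitrary item if that list is empty.

The next lemma is the core of the upper bound. The region $P$ is known to be good, but it need not contain the optimum. We maintain only that a slight enlargement of $P$ reaches the optimum, and we show that the required enlargement never grows.

**Lemma 3 (Shadow Search).** *Regardless of the answers, each call in Algorithm 1 has $|Y|\le(m+1)N(\delta\Delta_m)$. If all calls are correct, the returned item has $f\le\Delta_m/4$.*

**Proof.** Witnesses lie in $\operatorname{conv}S$, so $P\subset\operatorname{conv}S$ throughout. Since $P'\supset(y_0+P)/2$, the set $P$ keeps full dimension in $\operatorname{aff}S$. The same inclusion shows that $o$ is always the midpoint of the centroid of $P$ and a point of $P$. Dilation about $o$ preserves this property, so Lemma 2 applies to $K$.

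In each iteration, a cell contributes either one witness or at most $D$ new points of $Z$. This proves the size bound.

Now suppose all calls are correct. Fix a piece and a point $z^*\in S$ within distance $r$ of $a^*$, so that $f(z^*)\le r$. Once $z^*$ enters $Z$, its assigned item has $f\le2r$. That item is $j$-good and belongs to $Y$ in this iteration and all later ones.

We claim that until $z^*$ enters $Z$, the piece is active at the start of each iteration $j$ and satisfies
$$f\le\Delta_j\ \text{ on }P,\qquad z^*\in o+(1+8\tau)(P-o).\tag{2}$$
This holds initially, because $f\le1+r\le2$ on $S$.

For the inductive step, translate so that $o=0$. Then $K=(1+8\tau)P$, and the shadow $(1-\tau)z^*$ lies in some cell. If that cell has no witness, then $z^*$ enters $Z$. Otherwise let $y$ be its chosen witness. We apply (1) in both directions.

*The witness is good.* For some $p\in P$,
$$y=(1-\delta)(1-\tau)z^*+\delta(1+8\tau)p.$$
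The two coefficients sum to $1-\tau(1-9\delta)\le1$. Put the remaining weight on $0\in P$. Convexity of $f$ gives
$$f(y)\le r+(\delta+\tau)\Delta_j.$$
The item assigned to $y$ therefore has $f\le2r+2\delta\Delta_j\le4\delta\Delta_j$. It is shortlisted, so $y\in H$.

Correctness also gives $f\le\Delta_j/4+r\le\Delta_j/2$ on $H$. Hence $f\le\frac34\Delta_j=\Delta_{j+1}$ on $P'$.

*The enlargement still reaches $z^*$.* For some $p'\in P$,
$$(1-\tau)z^*=(1-\delta)y+\delta(1+8\tau)p'.$$
Rearranging,
$$z^*=\big[(1-\delta)y+\delta p'\big]+\big[8\delta\tau p'+\tau z^*\big].$$
The first bracket lies in $P'$, because $y\in H$ and $\delta\le1/2$. The second lies in $\tau(8\delta+1+8\tau)P\subset2\tau P$.

For every $p\in P$,
$$o'+\tfrac14p=\tfrac12\operatorname{centroid}(P')+\tfrac12\cdot\tfrac{y_0+p}2\in P'.$$
Thus $P\subset4(P'-o')$, and
$$z^*\in P'+8\tau(P'-o')=o'+(1+8\tau)(P'-o').$$
This proves (2).

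In either case, $Y$ contains a $j$-good item in every iteration $j$. Correctness of the last call completes the proof. ∎

### 5.2 Running the Search with an Imperfect User

Put $\xi=4\kappa\delta=1/(24\kappa)$ and $L=8\xi^{-2}\log T$.

A *race* of $y$ against $b$, with weight $W$ and level $j$, consists of blocks $i=0,\dots,j$. Block $i$ shows $(y,b)$ for $\lceil W/\Delta_i\rceil$ rounds. If the fraction of wins of $y$ in that block is below $1/2-\Delta_i$, then $y$ is dropped and the race ends. If $y$ survives all blocks, its *score* is its fraction of wins in block $j$.

> **Algorithm 2: Robust Catalog Dueling**
>
> **Input:** horizon $T$ and parameter $R$. Let $M$ be the least integer with $\Delta_M\le1/T$. Choose any item $b$ as champion.
>
> For $m=0,\dots,M$, while $N_m:=N(\delta\Delta_m)\le R\Delta_m$:
>
> 1. Run Algorithm 1 to level $m$. To answer $\mathrm{Shortlist}(Y,j)$, race each item of $Y$ against $b$ with weight $RL/N_m$ and level $j$. Return the survivors whose scores are within $3\xi\Delta_j$ of the highest.
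> 2. Race the output of Algorithm 1 against $b$ with weight $RL$ and level $m$. If it survives, it becomes the champion.
>
> Then show $(b,b)$ in all remaining rounds. Stop as soon as $T$ rounds have been played.

Late stages test many items and are cheap to corrupt. Two features limit the damage. Keeping a poor item in a race costs the adversary as much as it costs the learner, up to a constant factor. In addition, the heavier race in step 2 protects the champion. Appendix B.2 uses these facts to prove Theorem 2.

## 6. Perturbed and Random Catalogs

The needles of Section 4 require many items to line up precisely around a hole. Independent noise in the embeddings destroys this alignment. In this section the catalog is drawn once and revealed to the learner. The utility may be chosen after the catalog.

**Theorem 3 (Smoothed Minimax Regret).** *Let $\beta\in(0,1/2]$ and $\ell=d+\log(2n/\beta)$.*

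1. *Let $\mathcal A=\{z_i+sg_i:i\le n\}$, where the points $z_i$ are arbitrary with $|z_i|\le1/4$, the $g_i$ are independent standard Gaussians, and $0<s\le1/(12\sqrt\ell)$. With probability at least $1-\beta$, the diameter of $\mathcal A$ is at most one and*
$$N(0)=O\big(s^{-(d-1)/2}\ell^{(d+3)/4}\big).$$
*On this event, one learner achieves, for every utility and every $\rho$-imperfect user,*
$$\mathrm{Reg}_T=\tilde O\Big(\min\{T^{(d+1)/(d+3)},\ s^{-(d-1)/4}\sqrt T\}+T^\rho\Big).$$
2. *For all sufficiently small $s$ and large $T$, some choice of $n$ and the $z_i$ forces every learner to have worst-case clean regret*
$$\tilde\Omega\big(\min\{T^{(d+1)/(d+3)},\ s^{-(d-1)/4}\sqrt T\}\big),$$
*with probability at least $1/2$ over the catalog.*
3. *Let $\mathcal A$ consist of $n$ independent draws from any log-concave density, rescaled to diameter at most one. With probability at least $1-\beta$, we have $N(0)=O(\ell^{(d+1)/2})$, and one learner achieves $\tilde O(\sqrt T+T^\rho)$ for all $\rho$.*

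*Here tildes hide powers of $\ell$, $\log T$ and $\log(1/s)$.*

The idea is that a small contraction changes the density of items by at most a constant factor. A cell that contains many shadows must therefore contain an item. Appendix C gives the proof.

The same estimates cover arbitrary corruption. If $T\ge N(0)$ and $R\ge\sqrt{N(0)T}$, apply Theorem 2 with parameter $2R$ and $r=N(0)/R$. This gives regret $\tilde O(R)$ for every budget $C\le R/N(0)$.

## 7. Conclusion

We determined the minimax regret and the efficiency-robustness tradeoff of LIHF with concave utility when the action set need not be convex. The worst catalog is a sphere, the rate on a smooth catalog is set by its index, and a small perturbation restores $\sqrt T$ regret.

The results have three limitations. The general upper bound has a constant of order $(\kappa d)^{O(d)}$. We make no claim about running time. Finally, we have shown that $N(r)$ gives the right rate for the classes above, but not for every individual catalog.

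## References

A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.

S. Arya, G. da Fonseca and D. Mount. Economical convex coverings and applications. *SIAM Journal on Computing*, 2024.

A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 2017.

I. Bogunovic, A. Losalka, A. Krause and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

Y. Cheng, F. Yao, X. Liu and H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, first version, 2024.

O. Devillers, M. Glisse, X. Goaoc and R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *Journal of Computational Geometry*, 2016.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

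H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

Y. Kang, C.-J. Hsieh and T. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543, 2023.

R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

W. Kumagai. Regret analysis for continuous dueling bandit. *NeurIPS*, 2017.

T. Lattimore and A. György. Improved regret for zeroth-order stochastic convex bandits. *COLT*, 2021.

Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

A. Saha and P. Gaillard. Versatile dueling bandits: best-of-both world analyses for learning from relative preferences. *ICML*, 2022.

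R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

M. Sharma, S. Jain, V. Aggarwal and G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.

## Appendix A. Missing Proofs in Section 4

### A.1 Proof for Lemma 1: Constructing Needles

We first find orthonormal coordinates $x=(u,v,w)\in\mathbb R^k\times\mathbb R^{d-1-k}\times\mathbb R$, centered at an item, and a $C^2$ function $g$ with $\nabla^2g(0)\prec0$. They will have two properties.

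- All items near the origin satisfy $w\ge g(u)$.
- For each small $u$, there is an item $(u,v(u),g(u))$, and it tends to the origin as $u\to0$.

*Manifolds.* Fix a point $x_0$ and take an item farthest from it, at distance $\varrho>0$. Let $w$ point away from $x_0$, and let $u$ parametrize the tangent space. Locally the manifold is a graph $(u,v(u),g(u))$. It lies in the ball of radius $\varrho$ about $x_0$, so $g(u)\le-|u|^2/(2\varrho)$. Hence $\nabla^2g(0)\prec0$.

*Domains.* Take a boundary point with $k$ negative principal curvatures. The other $d-1-k$ are positive. In principal coordinates the domain is locally $\{w\ge\psi(u,v)\}$, where $\psi(0)=0$ and $\nabla\psi(0)=0$. At the origin, the Hessian of $\psi$ is block diagonal, negative definite in $u$ and positive definite in $v$.

By the implicit function theorem, $\psi(u,\cdot)$ has a $C^1$ minimizer $v(u)$ on a fixed small ball. Set $g(u)=\psi(u,v(u))$. Then $\nabla g(u)=\partial_u\psi(u,v(u))$, so $g$ is $C^2$ and $\nabla^2g(0)\prec0$.

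*The utilities.* Choose $r_0>0$ so that $g$ is strongly concave on $\{|u|\le r_0\}$ and all items with $|x|\le r_0$ satisfy $w\ge g(u)$. Extend $g$ from this ball by the infimum of its tangent planes. The extension is concave and Lipschitz.

Let $\chi:\mathbb R^k\to[0,1]$ be smooth and compactly supported in the open unit ball, with $\chi(0)=1$. Put $b=B\sqrt\Delta$ for a large constant $B$. Choose $\Omega(\Delta^{-k/2})$ points $u_i$, pairwise at least $2b$ apart, whose items $(u_i,v(u_i),g(u_i))$ have norm at most $r_0/2$. For a small constant $\lambda>0$, define
$$\mu_h(x)=\min\Big\{\lambda(g(u)-w)+\sum_ih_i\,\chi\Big(\frac{u-u_i}b\Big),\ \ \lambda(r_0-|x|)\Big\}.$$

The bumps have disjoint supports, Hessians of norm $O(B^{-2})$, and gradients of norm $O(\sqrt\Delta/B)$. Choose $\lambda$ small, then $B$ large, and then $\Delta$ small. Each $\mu_h$ is then concave and 1-Lipschitz.

Let $U_i=\{x\in\mathcal A:|u-u_i|<b\}$. An item with $|x|>r_0$ has $\mu_h<0$. An item with $|x|\le r_0$ has $\mu_h\le h_i$ if it lies in $U_i$, and $\mu_h\le0$ if it lies in no $U_i$. When $\Delta\le\lambda r_0/2$, the value $h_i$ is attained at $(u_i,v(u_i),g(u_i))$. The other requirements of Definition 3 follow directly from the formula. ∎

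### A.2 Proof for Theorem 1

**Lemma A.1.** *Suppose there are $n\ge2$ needles of height $\Delta$, and the link is logistic. Let a learner have regret at most $R$ on all clean instances. Then:*

1. *$R\ge\min\{\Delta T/8,\ (n-1)/(2\Delta)\}$.*
2. *If $C\ge8R/(n-1)$, some instance with budget $C$ has $R+\mathrm{Reg}_T\ge\Delta T/8$.*
3. *Some instance with $|c_t|\le\Delta$ for all $t$ has $\mathrm{Reg}_T\ge\Delta T$.*

**Proof.** For parts 1 and 2 we may assume $R\le\Delta T/8$. Consider the clean instance $h=(\Delta/2,0,\dots,0)$. Let $X_i$ count how many of the $2T$ displayed items lie in $U_i$. For $i\ge2$, each such item costs at least $\Delta/2$. Hence some $i\ge2$ satisfies
$$\mathbb EX_i\le\frac{2R}{\Delta(n-1)},\qquad\text{and therefore}\qquad\mathbb P(X_i>T)\le\tfrac14.$$

Obtain $h'$ by raising $h_i$ to $\Delta$. Under $h'$, every item outside $U_i$ costs at least $\Delta/2$. So if $X_i\le T$ with probability at least $1/2$ under $h'$, the regret is at least $\Delta T/4$.

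The utility differences under $h$ and $h'$ differ by at most $\Delta$, and they agree on duels that avoid $U_i$.

*Part 1.* Two Bernoulli laws whose logits differ by at most $\Delta$ have KL divergence at most $\Delta^2/8$. The two clean histories thus have divergence at most $\Delta R/(4(n-1))$. If $R\le(n-1)/(2\Delta)$, Pinsker's inequality bounds their total variation distance by $1/4$. The clean regret under $h'$ is then at least $\Delta T/4>R$, a contradiction.

*Part 2.* Under $h'$, let the adversary reproduce the utility differences of $h$ for as long as its budget allows. The two runs can be coupled to agree on the event $\Delta X_i\le C$. By Markov's inequality, this event has probability at least $3/4$ under $h$. Hence $X_i\le T$ with probability at least $1/2$ in the corrupted run.

*Part 3.* Under both $(\Delta,0,0,\dots)$ and $(0,\Delta,0,\dots)$, let the user answer according to $\mu_0$. This requires $|c_t|\le\Delta$, and the two histories have the same law. Every item costs at least $\Delta$ in one of the two instances, so their regrets sum to at least $2\Delta T$. ∎

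To prove Theorem 1, combine Lemmas 1 and A.1. For its three parts, take $\Delta$ to be a sufficiently small constant times $T^{-2/(k+4)}$, $\min\{1,(C/R)^{2/k}\}$ and $T^{\rho-1}$, respectively. ∎

## Appendix B. Missing Proofs in Section 5

### B.1 Proof for Lemma 2: Cells

Identify $\operatorname{aff}K$ with $\mathbb R^k$ and put $o=0$. The case $k=0$ is trivial. Write $\omega_k$ for the volume of the unit ball and $K^\circ$ for the polar of $K$. We use two classical results.

**Blaschke–Santaló inequality** (see Schneider, 2014). A convex body $K$ with centroid $g$ satisfies $\operatorname{vol}(K)\operatorname{vol}((K-g)^\circ)\le\omega_k^2$.

Our assumption on $o$ says that $-g\in K$, so $K\supset(K-g)/2$. Consequently,
$$\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le2^k\omega_k^2.\tag{3}$$

**Universal barrier** (Nesterov and Nemirovskii, 1994, Chapter 2). There is a smooth function $\Phi$ on $\operatorname{int}K$ with positive definite Hessian, and a number $\nu=O(k)$, with the following properties. Write $\|y\|_x^2=y^\top\nabla^2\Phi(x)y$ and $E_x(\gamma)=\{y:\|y-x\|_x\le\gamma\}$. For every $x\in\operatorname{int}K$:

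- (i) $E_x(1)\subset K$.
- (ii) $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$ for all $y\in E_x(1/2)$.
- (iii) $\langle\nabla\Phi(x),y-x\rangle\le\nu$ for all $y\in K$.

Set $\gamma=\delta/20$. Take a maximal family of points $x_i\in(1-\tau)K$ whose ellipsoids $E_{x_i}(\gamma)$ are pairwise disjoint. The count below shows that every such disjoint family is finite.

*Covering.* For any $x\in(1-\tau)K$, the ellipsoid $E_x(\gamma)$ meets some $E_{x_i}(\gamma)$. Applying (ii) twice at a common point gives $\|x-x_i\|_{x_i}\le5\gamma$. So the cells $E_{x_i}(5\gamma)$ cover $(1-\tau)K$.

If $x,x'$ lie in cell $i$, the point $x+(x'-x)/\delta$ is within $5\gamma+10\gamma/\delta<1$ of $x_i$ in the norm $\|\cdot\|_{x_i}$. It lies in $K$ by (i), which proves (1).

*Counting.* Let $e(x)=1-\min\{\lambda\ge0:x\in\lambda K\}$ be the depth of $x$. This function is concave and nonnegative on $K$. For $y\in E_x(\gamma)$, both points $x\pm(y-x)/\gamma$ lie in $K$. Concavity then gives
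$$(1-\gamma)e(x)\le e(y)\le(1+\gamma)e(x).$$
Thus, if $e(x_i)\in[h,2h)$, the ellipsoid $E_{x_i}(\gamma)$ lies in the shell
$$V_h=\{y\in K:h/2\le e(y)\le4h\}.$$

This shell has volume at most $4kh\operatorname{vol}(K)$. Each $y\in V_h$ satisfies $y+(h/2)K\subset K$, so (iii) gives $\nabla\Phi(V_h)\subset(2\nu/h)K^\circ$. The map $\nabla\Phi$ is injective. Cauchy–Schwarz, a change of variables and (3) therefore yield
$$\int_{V_h}\sqrt{\det\nabla^2\Phi}\le\sqrt{\operatorname{vol}(V_h)\operatorname{vol}(\nabla\Phi(V_h))}\le2\sqrt k\,(4\nu)^{k/2}h^{-(k-1)/2}\omega_k.$$

By (ii), each of the disjoint ellipsoids in this shell contributes at least $(\gamma/2)^k\omega_k$ to the integral. Hence at most $O(\sqrt k/\delta)^kh^{-(k-1)/2}$ centers have depth in $[h,2h)$.

Finally, sum over $h=\tau,2\tau,4\tau,\dots$ up to one. With $q=\max\{k,2\}$, we have $\sum_hh^{-(k-1)/2}\le4\tau^{-(q-1)/2}$. ∎

### B.2 Proof for Theorem 2

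Let $m^*$ be the largest $m\in\{0,\dots,M\}$ with $\delta\Delta_m\ge\max\{r,\varepsilon\}$. If there is none, then $\max\{r,\varepsilon\}>2\delta$, and the claim follows from $\mathrm{Reg}_T\le2T$. Otherwise,
$$\Delta_{m^*}=O\big(1/T+\kappa^2(r+\varepsilon)\big).\tag{4}$$

For $m\le m^*$ we have $N_m\le N(r)$. Thus $N_m\le R\Delta_m$, so the loop condition holds, and also $N_mC\le R$. In particular $C\le R$.

Statements below about a block or stage concern those completed before the horizon. Truncating the last one only reduces the regret.

**Step 1: Concentration.** Apply the Azuma–Hoeffding inequality to every interval of rounds. With probability at least $1-2T^{-2}$, in every interval of length $n$, the fraction of wins is within $\sqrt{2\log T/n}$ of the average conditional win probability. We work on this event. Its complement contributes $O(1)$ regret.

Every race in stage $m$ has weight $W\ge L/\Delta_m$. Its block $i\le m$ therefore has length $n_i\ge L/\Delta_i^2$. Since $W/\Delta_i\ge1$, we also have $n_i\le2W/\Delta_i$ and $n_i\le3n_{i-1}$.

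Let $p(y)=\sigma(f(b)-f(y))$. Write $\hat p_i$ for the fraction of wins of $y$ in block $i$, and $\bar c_i$ for the average of $|c_t|$ in that block. Then
$$|\hat p_i-p(y)|\le\tfrac12\xi\Delta_i+\kappa\bar c_i,\qquad\bar c_i\le\varepsilon+C\Delta_i/W.\tag{5}$$
In any stage, (5) and Assumption 3 show that an item surviving block $i$ satisfies
$$f(y)\le f(b)+2\kappa\Delta_i+\kappa^2\bar c_i.\tag{6}$$

**Step 2: Stages up to $m^*$ are correct.** In these stages, $\kappa\varepsilon\le\xi\Delta_i/4$ and $\kappa C/W\le\kappa/L\le\xi/4$. So (5) gives $|\hat p_i-p(y)|\le\xi\Delta_i$ in every block.

Put $p^*=\sigma(f(b))\ge1/2$. Every item $y$ has $p(y)\le p^*$, because $f\ge0$ on $\mathcal A$.

Consider a call $\mathrm{Shortlist}(Y,j)$ containing a $j$-good item $y$. Then $p(y)\ge p^*-\xi\Delta_j$. This item survives all blocks, and its score is at least $p^*-2\xi\Delta_j$. No score exceeds $p^*+\xi\Delta_j$, so $y$ is returned.

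Any returned item $y'$ has score at least $p^*-5\xi\Delta_j$. Hence $p(y')\ge p^*-6\xi\Delta_j$, which gives
$$f(y')\le6\kappa\xi\Delta_j=\Delta_j/4.$$
Thus every call is correct.

By Lemma 3, the output of the search has $f\le\Delta_m/4$. If it is dropped in step 2 of Algorithm 2, its true win probability is below $1/2$, so the old champion is better. In either case, the champion after stage $m\le m^*$ has $f\le\Delta_m/4$.

**Step 3: Later champions remain good.** In any stage $m$, the final block of the champion race has $\bar c_m\le\varepsilon+\Delta_m$, since $C\le R$. By (6), a change of champion raises $f(b)$ by at most $3\kappa^2\Delta_m+\kappa^2\varepsilon$. Every champion after stage $m^*$ therefore satisfies
$$f(b)\le10\kappa^2\Delta_{m^*}+\kappa^2M\varepsilon.\tag{7}$$

**Step 4: Summing the regret.** Split the regret of a duel $(y,b)$ into $2f(b)$ and $f(y)-f(b)$.

Consider the second part. In block 0 of a race it totals at most $n_0\le W$. In block $i\ge1$, inequality (6) for the preceding block bounds it by
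$$n_i\big(2\kappa\Delta_{i-1}+\kappa^2\bar c_{i-1}\big)\le6\kappa W+3\kappa^2n_{i-1}\bar c_{i-1}.$$
By the size bound in Lemma 3, the weights of all races in stage $m$ sum to at most $2(m+1)^2RL$. Each race has at most $m+1$ blocks, and $\sum_t|c_t|\le\varepsilon T+C$. The second part therefore totals
$$O\big(\kappa M^4RL+\kappa^2(\varepsilon T+C)\big).$$

Now consider $2f(b)$. A race in stage $m$ lasts at most $8W/\Delta_m$ rounds, so the stage lasts at most $16(m+1)^2RL/\Delta_m$ rounds. For $m\le m^*$, its incoming champion has $f\le\Delta_m$. These stages contribute $O(M^3RL)$ in total. All later rounds contribute at most $2T$ times the right side of (7).

Combining these bounds with (4), $C\le R$, $M=O(\log T)$ and $L=O(\kappa^2\log T)$ proves the theorem. ∎

### B.3 Proof for Proposition 1

**Arbitrary catalogs.** Take $S=\mathcal A$ and $\tau=\min\{r,\delta\}$. The shadow of an item lies in $\operatorname{conv}\mathcal A$ and is within distance $r$ of that item. Every shadow is therefore a witness. So $(S,\tau,0)$ is a piece of cost $O(r^{-(d-1)/2})$.

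**Convex pieces.** If $S\subset\mathcal A_r$ is compact and convex, every shadow lies in $S$ and is a witness. Hence $(S,\delta,0)$ is a piece whose cost depends only on $\kappa$ and $\dim S$. This proves part 3. For part 2, it suffices to find $O(r^{-k/2})$ such sets whose $r$-neighborhoods cover $\mathcal A$.

**Manifolds.** Cover the manifold by finitely many $C^2$ maps $\psi:[0,1]^k\to\mathcal A$. Divide each cube into subcubes whose side is a small constant times $\sqrt r$. On each subcube, $\psi$ is within $r$ of its affine Taylor approximation. The images of the subcubes under these affine maps are the required convex sets. They have dimension at most $k$, so their costs do not depend on $d$.

**Domains.** At a boundary point, let $v$ range over $d-1-k$ principal directions of positive curvature. Let $u$ range over the other $k$ tangent directions, and let $w$ be the inward normal coordinate.

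In a small box $\{|u|_\infty\le r_0,\ |v|\le r_0,\ |w|\le w_0\}$, the domain is $\{w\ge\psi(u,v)\}$, with $|\psi|\le w_0/2$ and $\partial^2_{vv}\psi$ uniformly positive definite. By the Schur complement criterion, $\psi+\lambda|u|^2$ is convex there for some constant $\lambda$.

Divide the range of $u$ into $O(r^{-k/2})$ cubes $Q$, with centers $u_Q$, on which $\lambda|u-u_Q|^2\le\min\{r,w_0/2\}$. The set
$$S_Q=\{(u,v,w):u\in Q,\ |v|\le r_0,\ \psi(u,v)+\lambda|u-u_Q|^2\le w\le w_0\}$$
is convex and contained in $\mathcal A$. Every item of the box with $u\in Q$ reaches $S_Q$ when $w$ is raised by at most $r$.

By compactness, finitely many such boxes and finitely many closed balls contained in $\mathcal A$ cover the domain. ∎

## Appendix C. Missing Proofs in Section 6

### C.1 A Uniform Counting Lemma

We use the symmetrization argument of Vapnik and Chervonenkis (1971). We spell it out because the items need not be identically distributed.

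**Lemma C.1.** *Let $a_1,\dots,a_n$ be independent random points in $\mathbb R^d$. Let $X(E)$ count those in $E$, and put $\lambda(E)=\mathbb EX(E)$. There is $J=O(d^2\ell)$ such that, with probability at least $1-\beta/2$, every full-dimensional ellipsoid $E$ satisfies*
$$X(E)\le3\lambda(E)+3J+4,\qquad X(E)=0\ \Longrightarrow\ \lambda(E)\le6J+4.$$

**Proof.** Let $X'$ be the counts for an independent copy $(a_i')$ of the sample. Ellipsoids are defined by quadratic inequalities, so their VC dimension is at most $(d+1)^2$. They cut out at most $(2n+1)^{(d+1)^2}$ subsets of the $2n$ points. Set
$$J=(d+1)^2\log(2n+1)+\log(8/\beta).$$

Condition on the unordered pairs $\{a_i,a_i'\}$. Then $X(E)-X'(E)$ is a sum of at most $X(E)+X'(E)$ independent random signs. Hoeffding's inequality and a union bound show that, with probability at least $1-\beta/4$, every $E$ satisfies
$$|X-X'|\le\sqrt{2J(X+X')}.$$
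This implies
$$X\le2X'+3J\quad\text{and}\quad X'\le2X+3J.\tag{8}$$

By Markov's inequality, with probability at least $1-\beta/2$ over the first sample, (8) holds for all $E$ with conditional probability at least $1/2$. Fix such a sample and any $E$.

Chebyshev's inequality gives $|X'-\lambda|\le2\sqrt\lambda\le\lambda/2+2$ with probability at least $3/4$. Some realization of the copy therefore satisfies both this bound and (8). Substitution gives the two claims. ∎

### C.2 Proof for Theorem 3

**Upper bounds.** In each model we find a convex set $\Omega$ that contains the sample with probability at least $1-\beta/2$. We also find $\tau\le\delta$ such that, for all $o\in\Omega$ and all full-dimensional ellipsoids $E$,
$$\lambda(\phi^{-1}E)\le6\lambda(E)+1,\qquad\text{where }\phi(x)=(1-\tau)x+\tau o.\tag{9}$$

Suppose this is done, that the sample lies in $\Omega$, and that the event of Lemma C.1 holds. If $E$ contains no item, then $\lambda(E)=O(J)$. By (9) and Lemma C.1, the ellipsoid $\phi^{-1}E$ contains $O(J)$ items. These are exactly the items whose shadows lie in $E$.

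If $n>d$, the catalog is almost surely full-dimensional, so $(\mathcal A,\tau,D)$ is a piece at resolution zero with $D=O(J)$. If $n\le d$, it is a piece with $D=n$. In both cases,
$$N(0)=O\big(\ell\,\tau^{-(d-1)/2}\big).\tag{10}$$

*Gaussian perturbation.* Gaussian concentration gives
$$\mathbb P(|g_i|>3\sqrt\ell)\le e^{-2\ell}\le\beta/(2n).$$
So we may take $\Omega$ to be the ball of radius $1/2$ about the origin.

Put $\tau=\min\{\delta,s/(6\sqrt\ell)\}$. Then $\tau\le1/(2d)$, so $(1-\tau)^d\ge1/2$. If $|x-z_i|\le3s\sqrt\ell$ and $o\in\Omega$, then $|\phi(x)-x|\le\tau$. The density $p_i$ of item $i$ thus satisfies
$$\frac{p_i(\phi(x))}{p_i(x)}\ge\exp\Big(-\frac{6s\sqrt\ell\,\tau+\tau^2}{2s^2}\Big)\ge e^{-1}.$$
A change of variables gives
$$\mathbb P(a_i\in\phi^{-1}E)\le2e\,\mathbb P(a_i\in E)+\beta/(2n).$$
Summing over $i$ proves (9).

*Log-concave density.* Take the upper semicontinuous version of the density $p$, with maximum $p_0$ at $x_0$. Log-concavity gives
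$$\int\sqrt{p_0\,p(x)}\,dx\le\int p\big((x+x_0)/2\big)\,dx=2^d.$$
By Markov's inequality, an item falls outside the convex set $\Omega=\{p\ge p_0e^{-2\ell}\}$ with probability at most $2^de^{-\ell}\le\beta/(2n)$.

Put $\tau=\min\{\delta,1/(2\ell)\}$. For $o\in\Omega$,
$$p(\phi(x))\ge p(x)^{1-\tau}p(o)^\tau\ge p(x)/e.$$
Again $(1-\tau)^d\ge1/2$, so (9) follows. Rescaling the catalog does not change $N(0)$.

Equation (10) now gives both stated bounds on $N(0)$.

For the regret, restart on dyadic epochs as in Corollary 1. In an epoch of length $T'\ge N(0)$, use $R=\sqrt{N(0)T'}$ and apply Theorem 2 with $r=\sqrt{N(0)/T'}$ and $C=0$. A shorter epoch costs at most $2T'\le2\sqrt{N(0)T'}$. The total is $\tilde O(\sqrt{N(0)T}+T^\rho)$. Choosing the better of this learner and the learner of Corollary 1 proves parts 1 and 3.

**Lower bound.** Put
$$\ell_0=d+\log(4s^{-d}),\qquad\eta=\max\{3s\sqrt{\ell_0},\ T^{-2/(d+3)}\}.$$
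For small $s$ and large $T$, a packing of the sphere gives $n=\Theta(\eta^{-(d-1)/2})$ unit vectors $u_i$ whose pairwise inner products are at most $1-12\eta$. We may take $2\le n\le\eta^{-(d-1)/2}\le s^{-d}$. Let $z_i=u_i/4$.

With probability at least $1/2$, every perturbed item $a_i$ is within distance $\eta$ of $z_i$. On this event,
$$\langle u_j,a_j-a_i\rangle\ge3\eta-2\eta=\eta\qquad\text{for all }i\ne j.$$
For $h\in[0,\eta]^n$, the function
$$\mu_h(x)=\min_j\big(h_j+\langle u_j,a_j-x\rangle\big)$$
is concave and 1-Lipschitz, and it satisfies $\mu_h(a_i)=h_i$. The singletons $\{a_i\}$ are therefore needles of every height up to $\eta$.

Take $\Delta=\sqrt{n/T}$, which is at most $\eta$ by the choice of $\eta$. Lemma A.1 gives clean regret
$$\Omega(\sqrt{nT})=\Omega\big(\eta^{-(d-1)/4}\sqrt T\big),$$
which proves part 2. ∎
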